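# The Approximability of Robust Concave Utility Bin Packing with Independent Items

Claude

*Autonomous unpublished manuscript*

We determine how accurately the robust utility bin packing model of Wang, Mehrotra and Peng can be solved in polynomial time when item sizes are independent. There are $m$ identical bins with a fixed capacity and a fixed risk level in $(0,1)$. The sizes have arbitrary finite distributions, and the utilities are concave, 1-Lipschitz, and affine beyond a fixed load. For any ambiguity set whose inner problem can be evaluated, a randomized algorithm comes within $O(m/\log^2 m)$ of the optimal worst-case utility. It meets the chance constraints approximately: for any fixed $\gamma>0$, all but $\gamma m$ bins satisfy them with slack $O(1/\log m)$ in capacity and probability, and the others can be repaired with $\gamma m$ extra bins. Both orders are optimal. For every utility with a kink at the capacity there is a constant $c_0>0$ such that error $c_0m/\log^2m$ is NP-hard to attain, even if the chance constraints may be ignored. Slack $c_0/\log m$ is NP-hard even with $c_0m$ extra bins. We also show that the best polynomial-time approximation ratio for stochastic extensible bin packing with fixed assignments is $1+\Theta(1/\log^2m)$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

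*Key words:* robust expected utility, chance constraint, bin packing, approximation algorithm, hardness of approximation

## 1. Introduction

A hospital that assigns surgeries to operating rooms (ORs) pays for both idle time and overtime, and it must keep the probability of overtime low. Wang et al. (2025) model this situation by maximizing the worst-case expected utility of the room loads over a set of concave utilities, with a chance constraint for each room. They discretize the utilities, prove that the discretization converges, and solve the resulting mixed-integer program by row generation. Their OR instances have 12 surgeries and four rooms.

Their work raises two questions. What accuracy can be guaranteed when the number $m$ of bins is large? Is it limited by the ambiguity of the utility or by the randomness of the sizes? We answer both for independent sizes. With slightly relaxed chance constraints, the attainable error per bin is of order $1/\log^2m$. This order is achievable for every ambiguity set in the class below, and it is unavoidable for a single known utility with a kink at the capacity.

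### 1.1. Modeling Framework

The items $i\in\mathcal I$ have independent sizes $\xi_i\ge0$, each given by a finite list of rational values and probabilities. There are $m\ge2$ bins. The capacity $c\in(0,1)$ and the risk level $\varepsilon\in(0,1]$ are fixed rationals, on which constants may depend. For $S\subseteq\mathcal I$, let
$$L(S)=\sum_{i\in S}\xi_i,\qquad w_i=\mathbb E\min(\xi_i,1),\qquad w(S)=\sum_{i\in S}w_i,\qquad B=m+w(\mathcal I).$$
We call $w(S)$ the *weight* of $S$.

Let $\mathscr U'$ be the set of concave 1-Lipschitz functions on $[0,\infty)$ that vanish at $0$ and are affine on $[1,\infty)$. The utilities of Wang et al. (2025) take this form under their bounded-derivative assumption, after rescaling and affine extension beyond their domain. For a nonempty ambiguity set $\mathscr U\subseteq\mathscr U'$, the problem is
$$\text{(BP-RUM)}\qquad \underset{S_1,\dots,S_m}{\text{maximize}}\ \inf_{u\in\mathscr U}\ \sum_{j=1}^m\mathbb E\,u(L(S_j))\tag{1a}$$
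$$\text{subject to}\quad \mathbb P(L(S_j)>c)\le\varepsilon,\qquad j=1,\dots,m.\tag{1b}$$
Here $(S_1,\dots,S_m)$ is an *assignment*, that is, a partition of $\mathcal I$ into $m$ possibly empty sets. We write OPT for the optimal value.

A set $S$ is *$s$-feasible* if $\mathbb P(L(S)>c+s)\le\varepsilon+s$, and *feasible* if it is $0$-feasible. We call $s$ the *slack*.

A *fractional packing* gives weights $\chi_S\ge0$ to the feasible sets, with $\sum_S\chi_S=m$ and $\sum_{S\ni i}\chi_S=1$ for all $i$. The *configuration relaxation* maximizes $\inf_{u\in\mathscr U}\sum_S\chi_S\mathbb E\,u(L(S))$ over fractional packings. Its value $\mathrm{OPT}_{\rm frac}$ is at least OPT.

### 1.2. Mathematical Formulations of Illustrative Examples

**Chance-Constrained Bin Packing.** With $\varepsilon<1$ and no objective, (1b) asks whether the items fit into $m$ bins at the prescribed risk level.

**Stochastic Extensible Bin Packing.** When every room is paid for up to time $c$ and overtime is charged linearly, one solves
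$$\text{(SEBP)}\qquad \underset{S_1,\dots,S_m}{\text{minimize}}\ \sum_{j=1}^m\mathbb E\max(L(S_j),c).$$
Since $\max(a,c)=a+c-\min(a,c)$, this is (BP-RUM) with $\varepsilon=1$ and the single utility $\min(a,c)$.

### 1.3. Literature Review

**1.3.1. Literature on Robust Expected Utility.** Armbruster and Delage (2015) and Hu and Mehrotra (2015) give tractable reformulations for sets of utilities, and Guo et al. (2024) bound the error of piecewise-linear approximations. These results address the inner minimization. For a known utility and a single sum of independent variables, Li and Deshpande (2011) give additive approximation schemes over combinatorial families. Wang et al. (2025) allow any finite joint distribution, whereas our results require independence.

**1.3.2. Literature on Stochastic Bin Packing.** Kleinberg et al. (2000) introduced bin packing with overflow probabilities, and Goel and Indyk (1999) gave approximation schemes for special distributions. The closest result to ours is by Li and Yuan (2013). For arbitrary independent sizes and each *fixed* $s>0$, they find an $s$-feasible packing into the optimal number of bins in polynomial time.

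Denton et al. (2010) use extensible bin packing for OR allocation. For (SEBP), Sagnol and Schmidt genannt Waldschmidt (2020) prove the ratio $1+1/e$, which holds even against adaptive policies.

Deterministic sizes permit much smaller errors than those found here. Extensible bin packing has a fully polynomial asymptotic approximation scheme (Coffman and Lueker 2006). Classical bin packing has additive configuration gap $O(\log m)$ (Hoberg and Rothvoss 2017). That gap was recently shown to be unbounded (OpenAI 2026), and indeed $\Omega(\log^*m)$ (Doron-Arad 2026).

**1.3.3. Literature on the Techniques.** Our proofs use the following known ideas.

- Lemma 2 is a constructive form of the entropy bound of Bronshtein (1976).
- Linear programs indexed by paths in a labeled tree, rounded from the top down, appear in Bamas et al. (2025) and earlier work.
- Our treatment of very light items is related to the Poisson approximation of Li and Yuan (2013).
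- Lemma 5 adapts the square-root bound on the total influence of a monotone function (see O'Donnell 2014).
- Our reduction has the outline of the 4-partition reduction of Garey and Johnson (1979). Bansal et al. (2016) encode matching problems in logarithmically many coordinates to obtain lower bounds for vector scheduling.

### 1.4. Contributions of This Paper

The following results hold in the setting of Section 1.1.

- We give a randomized polynomial-time algorithm with utility error $O(B/\log^2m)$, where $B=O(m)$ for feasible instances with $\varepsilon<1$. All but an arbitrarily small fixed fraction of its bins are $O(1/\log m)$-feasible. Without reading the ambiguity set, the algorithm produces one short list that contains such an assignment for every $\mathscr U\subseteq\mathscr U'$ (Theorem 1).
- We prove matching NP-hardness for the slack, and for the error under every utility with a kink at $c$. We also show that exceptional or extra bins are unavoidable at slack $O(1/\log m)$ (Theorem 2).
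- For $\varepsilon=1$ and $B=O(m)$, the worst additive gap of the configuration relaxation is $\Theta(m/\log^2m)$ (Theorem 3). The approximation threshold of (SEBP) is $1+\Theta(1/\log^2m)$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Corollary 2).

### 1.5. Organization

Section 2 constructs a linear relaxation, and Section 3 bounds its error. Section 4 rounds it to an assignment. Section 5 gives the lower bounds, and Section 6 concludes. The proofs are in Appendix A.

## 2. Model Formulation

### 2.1. Profiles and Their Discretization

The *profile* of a nonnegative random variable $X$, or of its law, is $G_X(t)=\mathbb E\min(X,t)$ for $t\in\mathbb R$. Let
$$d(X,Y)=\max_{t\in[0,1]}|G_X(t)-G_Y(t)|.$$
For laws on $[0,1]$, this is also the maximum over all real $t$.

Every $u\in\mathscr U'$ can be written as
$$u(a)=\sigma_ua+\int\min(a,t)\,\nu_u(dt),\tag{2}$$
where $\sigma_u$ is its final slope and $\nu_u=-u''$ is a nonnegative measure on $(0,1]$ of mass at most 2. The linear term has the same total in every assignment and fractional packing. It therefore suffices to make the sum of the profiles large at every $t\in[0,1]$.

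If $Z\ge0$ is independent of $X$ and $Y$, the identity $\min(X+Z,t)=Z+\min(X,t-Z)$ gives
$$d(X+Z,Y+Z)\le d(X,Y).\tag{3}$$
Profiles also control chance constraints. The right derivative of $G_X$ is $\mathbb P(X>t)$, so for $\lambda>0$,
$$\mathbb P(X\ge t+\lambda)\le\frac{G_X(t+\lambda)-G_X(t)}{\lambda}\le\mathbb P(X>t).\tag{4}$$

In constructing the algorithm, we assume that $m$ exceeds a suitable constant. We also assume that all $w_i>0$, since zero items can be placed anywhere. For a small constant $\kappa>0$, set
$$N=\lfloor\kappa\log m\rfloor,\qquad \eta=N^{-2},\qquad h=\eta^2,\qquad \Lambda(X)=N\big(G_X(c+1/N)-G_X(c)\big).$$

Let $\mathcal P$ be the set of laws on the *grid* $\{0,h,2h,\dots,1\}$. For independent $X\sim\mu$ and $Y\sim\nu$, let $\mu\oplus\nu$ be the law of $\min(X+Y,1)$. Let $\mu_i\in\mathcal P$ be the law obtained by rounding $\min(\xi_i,1)$ randomly and without bias to a neighboring grid point. Put $\mu(S)=\bigoplus_{i\in S}\mu_i$.

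**Lemma 1.** *Let $S\subseteq\mathcal I$.*

*(i) $d(L(S),\mu(S))\le\eta\sqrt{w(S)}$.*

*(ii) $0\le\sum_{i\in S}G_{\mu_i}-G_{\mu(S)}\le(w(S)/h)^2$ on $[0,1]$.*

*(iii) If $\varepsilon<1$ and $S$ is feasible, then $w(S)\le\bar w:=2+2\ln\frac1{1-\varepsilon}$.*

*(iv) If all singletons are feasible, then $S$ can be split efficiently into at most $1+2w(S)/(\varepsilon c)$ feasible sets.*

We will arrange the items of a bin at the leaves of a binary tree of height $H=\lceil6\log_2(1/\eta)\rceil$. Each tree has a *scale* $W\in\{1,2,4,\dots\}$ with $W\le W_{\max}$. We take $W_{\max}=1+8\bar w$ if $\varepsilon<1$, and $W_{\max}=1/\eta$ if $\varepsilon=1$. In both cases $W\le1/\eta$.

With $b=6/7$, the parameters at depth $l\in\{0,\dots,H\}$ are
$$\omega_l=W2^{-l},\qquad \beta_l=b^l,\qquad \lambda_l=\eta W\beta_l^2,\qquad \delta_l=\eta W\beta_l^4.$$
They satisfy
$$2b^5<1<2b^4,\qquad \omega_H\le\eta^5,\qquad 2^H(\omega_H/h)^2\le\eta W.\tag{5}$$

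**Lemma 2.** *(i) For each integer $K\ge1$, one can list in time $2^{O(K)}$ a family $\mathcal F_K$ of functions such that every concave $f:[0,1]\to[0,1]$ with slopes in $[0,1]$ is uniformly within $K^{-2}$ of a member.*

*(ii) For each scale $W$, one can compute in time $2^{O(N)}$ sets of labels $\mathcal R_{W,l}\subset\mathcal P$ with $\prod_{l=0}^H|\mathcal R_{W,l}|=2^{O(N)}$, such that every law in $\mathcal P$ with mean at most $\omega_l$ is within $\delta_l$ of a member of $\mathcal R_{W,l}$.*

### 2.2. A Linear Relaxation of (BP-RUM)

The relative precision $\delta_l/\omega_l$ of the labels worsens with depth. This allows us to enumerate entire paths of labels, but it makes the labels too coarse to replace the true laws. We use them instead as points at which to linearize $\oplus$.

For $\mu\in\mathcal P$ and $\lambda\ge0$, define the smaller tail
$$\tau^\lambda_\mu(t)=\min\big\{\mu([t-\lambda,\infty)),\ \mu((-\infty,t+\lambda])\big\}.$$
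Applying (4) to each tail gives, for $\lambda'\ge0$ and $\lambda>0$,
$$\tau_\mu^{\lambda'}(t)\le\tau_\nu^{\lambda'+\lambda}(t)+2d(\mu,\nu)/\lambda.\tag{6}$$
For a label $r$ at scale $W$ and depth $l$, let
$$\psi_r(t)=40\,\delta_l\big(\beta_l+\tau_r^{\lambda_l}(t)/\beta_l\big).$$
The next lemma shows that the linearization error is small in the tails of $r$.

**Lemma 3.** *Let $y',y'',r',r''\in\mathcal P$ satisfy $d(y',r')\le\delta_l$, $d(y'',r'')\le\delta_l$ and $d(r'\oplus r'',r)\le3\delta_l$. Then, on $[0,1]$,*
$$|G_{y'\oplus y''}-G_{y'\oplus r''}-G_{r'\oplus y''}+G_{r'\oplus r''}|\le\psi_r.$$

A *state* $a$ has a scale $W_a$, a depth $l$, and a label $r_a\in\mathcal R_{W_a,l}$. There is one *root* state for each scale and each label of depth 0. Every state has a *stop option*. If $l<H$, it also has a *split option* for each pair $r',r''\in\mathcal R_{W_a,l+1}$ with $d(r'\oplus r'',r_a)\le3\delta_l$. Each split option has two child states $a',a''$ of its own, at the same scale, with labels $r',r''$. A state thus determines its whole path from the root. By Lemma 2, there are $2^{O(N)}$ states and options.

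For each state or option $s$, the relaxation has as a variable a nonnegative measure on the grid. We write it as $z_sy_s$, with mass $z_s$ and law $y_s\in\mathcal P$. For the stop option $o$ of a state $a$ at depth $l$, there are also variables $x_{io}\ge0$. We fix $x_{io}=0$ if $w_i>\omega_l$, or if $l<H$ and $d(\mu_i,r_a)>\delta_l$.

For a target $f\in\mathcal F_N$, the system $\mathrm{LP}(f)$ is given below. Throughout, $o$ is an option of a state $a$ at depth $l$.
$$\sum_{a\text{ root}}z_a=m,\qquad\sum_{a\text{ root}}W_az_a\le8B,\tag{7a}$$
$$z_ay_a=\sum_{o\text{ at }a}z_oy_o,\qquad d(y_o,r_a)\le\delta_l,\tag{7b}$$
$$z_{a'}=z_{a''}=z_o,\quad |G_{y_o}-G_{y_{a'}\oplus r''}-G_{r'\oplus y_{a''}}+G_{r'\oplus r''}|\le\psi_{r_a}\text{ on }[0,1]\quad(o\text{ split}),\tag{7c}$$
$$z_oG_{y_o}=\sum_ix_{io}G_{\mu_i}\text{ on the grid},\qquad\begin{cases}\sum_ix_{io}=z_o,&l<H,\\ \sum_iw_ix_{io}\le\omega_Hz_o,&l=H\end{cases}\quad(o\text{ stop}),\tag{7d}$$
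$$\sum_ox_{io}=1\ \text{ for all }i\qquad(\text{with }\le\text{ in place of }=\text{ if }\varepsilon=1),\tag{7e}$$
$$\sum_{a\text{ root}}z_aG_{y_a}\ge mf-25\eta B\text{ on the grid},\tag{7f}$$
$$\Lambda(y_a)\le\varepsilon+4W_{\max}/N\qquad(a\text{ root}).\tag{7g}$$

Each condition on a law is multiplied by the corresponding mass, which makes it linear in the measures. In (7c), the profiles are piecewise linear and $\psi_{r_a}$ is piecewise constant, so $O(1/h)$ inequalities per option suffice.

Let $Q$ be the number of constraints in (7d). We choose $\kappa$ small enough that $Q\le m^{1/10}$ and $|\mathcal F_N|\le m$. The system has polynomial size.

**Lemma 4.** *Let $\chi$ be a fractional packing, and let $f\in\mathcal F_N$ be within $\eta$ of $\frac1m\sum_S\chi_SG_{L(S)}$ on $[0,1]$. Then $\mathrm{LP}(f)$ is feasible.*

## 3. Error Analysis

Constraint (7c) permits an error at every node. Adding these errors in the metric $d$ would lose too much. The next lemma shows that, at a given threshold, most nodes contribute only through their tails, where the permitted error is small.

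Fix a scale $W$ and $t\in[0,1]$. Let $U$ be uniform on $[0,\eta W]$, and put $\Gamma(\mu)=\mathbb E\,G_\mu(t-U)$. Then $|\Gamma(\mu)-G_\mu(t)|\le\eta W$.

**Lemma 5.** *Let $k\le2^l$. For $v=1,\dots,k$, let $y_v,y_v^*\in\mathcal P$ be within $5\delta_l$ of a label $r_v\in\mathcal R_{W,l}$, with $|G_{y_v}-G_{y_v^*}|\le2\psi_{r_v}$ on $[0,1]$. Then, for every $\nu\in\mathcal P$,*
$$\Big|\Gamma\Big(\nu\oplus\bigoplus_vy_v\Big)-\Gamma\Big(\nu\oplus\bigoplus_vy_v^*\Big)\Big|=O\big(\eta W(2b^5)^l\big).$$

A solution of $\mathrm{LP}(f)$ defines a *random tree*. Choose root $a$ with probability $z_a/m$. At every state $a$ reached, independently choose option $o$ with probability $z_o/z_a$, and continue at both children of a split. By induction, the tree uses option $o$ with probability $z_o/m$. It never uses an option twice.

**Lemma 6.** *Condition the random tree on its root $a$. Let $Y=\bigoplus_oy_o$, taken over the stop options that it uses. Then $\mathbb E|G_Y(t)-G_{y_a}(t)|=O(\eta W_a)$ for every $t\in[0,1]$.*

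## 4. A Randomized Rounding Solution Scheme

We now fill the leaves with actual items. Keep $z$ and $y$ fixed, and replace $x$ by a basic feasible solution of (7d)–(7e). Counting slack variables, it has at most $|\mathcal I|+Q$ positive entries. Hence at most $Q$ items are assigned fractionally. Set these items aside.

For each stop option $o$ with $z_o>0$, form a *pool* of *objects* from the items with $x_{io}=1$.

- At depth $l<H$, each item is one object.
- At depth $H$, distribute the items over $\lceil z_o\rceil$ objects, always adding to the lightest. By (7d), each object has weight at most $2\omega_H$.

Pad the pool with empty objects to size $n_o=\lceil z_o\rceil+\Delta$, where $\Delta=\lceil m^{2/3}\rceil$.

An *ideal bin* $\hat S$ is obtained by sampling a tree and drawing an independent uniform object from the pool of each stop option that it uses.

**Lemma 7.** *If $a$ is the random root of an ideal bin, then $\mathbb E|G_{\mu(\hat S)}(t)-G_{y_a}(t)|=O(\eta\,\mathbb EW_a)$ for every $t\in[0,1]$.*

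Algorithm 1 draws the objects without replacement. In it, $C_1$ is a sufficiently large constant.

---

**Algorithm 1: Tree Rounding Algorithm**

For each $f\in\mathcal F_N$ such that $\mathrm{LP}(f)$ is feasible:

1. Solve $\mathrm{LP}(f)$ and form the pools.
2. Sample $m$ independent trees. Repeat this step if the number of uses of some stop option $o$ differs from $z_o$ by more than $\Delta$.
3. From each pool, deal one object to every tree that uses it, uniformly without replacement. Let $S_j^\circ$ be the set of items dealt to tree $j$.
4. Return to Step 2 unless
$$\sum_jG_{\mu(S_j^\circ)}\ge mf-C_1\eta B\ \text{ on the grid},\qquad\sum_j\big(\Lambda(\mu(S_j^\circ))-\varepsilon\big)^+\le C_1m/N.\tag{8}$$
5. Add all remaining items to bin 1, and put the assignment on the output list.

---

**Theorem 1.** *There are a constant $C=C(c,\varepsilon)$ and a randomized algorithm with expected polynomial running time that, without reading $\mathscr U$, always returns a list of at most $m$ assignments with the following properties.*

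*(i) For every fractional packing $\chi$, one listed assignment satisfies*
$$\sum_j\mathbb E\,u(L(S_j))\ge\sum_S\chi_S\,\mathbb E\,u(L(S))-\frac{CB}{\log^2m}\qquad\text{for all }u\in\mathscr U'.$$

*(ii) Suppose that $\varepsilon<1$ and a fractional packing exists. Then $B\le Cm$. For every listed assignment and every $\gamma\in(0,1)$, splitting at most $\gamma m$ of its bins gives a packing into at most $(1+\gamma)m$ bins, all of which are $C/(\gamma\log m)$-feasible.*

To select from the list, we need to evaluate the inner problem. An *oracle* for $\mathscr U$ takes a number $M$ and a piecewise-linear function $F$, and returns $\inf_{u\in\mathscr U}\{\sigma_uM+\int F\,d\nu_u\}$ within additive error 1.

**Corollary 1.** *If a fractional packing exists, at most $m$ oracle calls identify a listed assignment whose worst-case utility is at least $\mathrm{OPT}_{\rm frac}-O(B/\log^2m)$.*

## 5. Complexity Study

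A utility has a *kink* at $c$ if its left and right derivatives differ there. Linear overtime and undertime costs give an example. Our lower bounds start from the following result.

**Lemma 8** (Petrank 1994). *There are constants $d_0$ and $\gamma_0>0$ for which the following is NP-hard. The input consists of three disjoint classes of $q$ elements and a family of triples. Each triple has one element from each class, and each element lies in between 1 and $d_0$ triples. One must distinguish the case in which $q$ disjoint triples exist from the case in which at most $(1-\gamma_0)q$ do.*

The reduction spreads a random size over $\Theta(\log m)$ cells. Within each cell, the size is either concentrated at the center or dispersed, according to a codeword. Items with matching codewords fit together better. The advantage is of order $1/\log^2m$ in utility and $1/\log m$ in overflow probability.

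**Theorem 2.** *Fix $c$, $\varepsilon$, and $u\in\mathscr U'$ with a kink at $c$, and let $\mathscr U=\{u\}$. There is $c_0>0$ such that each task below is NP-hard on feasible instances, even if every size lies in $[c/8,c]$ and takes $O(\log m)$ values.*

*(i) Find an assignment, feasible or not, with utility at least $\mathrm{OPT}-c_0m/\log^2m$.*

*(ii) For $\varepsilon<1$, find a packing into at most $(1+c_0)m$ bins that are all $c_0/\log m$-feasible.*

*(iii) For $\varepsilon<1$ and any fixed $C>0$, find a packing into $m$ bins that are all $C/\log m$-feasible.*

*A randomized polynomial-time algorithm for any of these tasks would imply $\mathrm{NP}\subseteq\mathrm{BPP}$.*

The same construction gives an unconditional bound.

**Theorem 3.** *Let $\varepsilon=1$. Then $\mathrm{OPT}_{\rm frac}-\mathrm{OPT}=O(B/\log^2m)$ for every instance and every $\mathscr U$. For each single utility with a kink at $c$, there are instances with arbitrarily large $m$, with $B\le2m$, and with $\mathrm{OPT}_{\rm frac}-\mathrm{OPT}=\Omega(m/\log^2m)$.*

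**Corollary 2.** *(SEBP) has a randomized polynomial-time approximation algorithm with ratio $1+O(1/\log^2m)$ relative to the best fixed assignment. For some $c_1>0$, ratio $1+c_1/\log^2m$ is NP-hard. Unless $\mathrm P=\mathrm{NP}$, no deterministic algorithm attains $(1+\alpha)$ times the optimal cost plus $\mathrm{poly}(1/\alpha)$ in time polynomial in the input size and $1/\alpha$.*

## 6. Concluding Remarks

For independent sizes and identical bins, the polynomial-time accuracy of (BP-RUM) has order $1/\log^2m$ per bin in utility. Its order in chance-constraint slack is $1/\log m$, when a small fixed fraction of exceptional bins is allowed. The exponent 2 reflects concavity: $N$ bits describe a concave profile to accuracy about $N^{-2}$, and the relaxation can afford $O(\log m)$ bits. Utility ambiguity does not change the order of the error.

The constants in Algorithm 1 are large, and we do not propose it as a practical replacement for row generation. The algorithm does not cover dependent sizes or unequal capacities. The utility lower bound does not cover utilities that are smooth at $c$.

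## Appendix A: Proof of Lemmas and Theorems

We use the Efron–Stein inequality (Steele 1986) in the following form. The variance of a function of independent variables is at most the sum, over the variables, of the expected squared change caused by resampling that variable.

### A.1. Proof of Lemma 1

(i) Capping the items or their sum at 1 does not change the profile on $[0,1]$. The rounding errors are independent and centered, with variances at most $hw_i$. Their sum therefore has expected absolute value at most $\sqrt{hw(S)}$.

(ii) Let $X_i\sim\mu_i$ be independent. For $t\in[0,1]$, the quantity $\sum_i\min(X_i,t)-\min(\sum_iX_i,t)$ is nonnegative and at most the number of pairs of nonzero $X_i$. Take expectations and use $\mathbb P(X_i\ne0)\le w_i/h$.

(iii) Since $e^{-a}\le1-\frac12\min(a,1)$ for $a\ge0$,
$$1-\varepsilon\le\mathbb P(L(S)\le1)\le e\,\mathbb Ee^{-L(S)}\le e^{1-w(S)/2}.$$

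(iv) Start with singletons, and merge two parts whenever both have weight at most $\varepsilon c/2$. Every merged part has weight at most $\varepsilon c$. It is feasible by Markov's inequality applied to its capped load. At the end, at most one part has weight at most $\varepsilon c/2$. □

### A.2. Proof of Lemma 2

(i) For $s\in[-1,1]$, put
$$F(s)=\max_{t\in[0,1]}\{f(t)-(s-t)^2/2\}\in[-1/2,1].$$
The function $F$ is concave and $F(s)+s^2/2$ is convex. Thus the integers $p_j=\lfloor K^2F(j/K)\rfloor$, $-K\le j\le K$, have second differences in $\{-2,-1,0,1\}$. There are $O(K^44^{2K})$ such sequences. For each one, list
$$\hat f(t)=\min_j\{p_j/K^2+(j/K-t)^2/2\}.$$

For the sequence arising from $f$, the definition of $F$ gives $\hat f\ge f-K^{-2}$. Conversely, let $g\in[0,1]$ be a supergradient of $f$ at $t$. Bounding $f$ by its tangent gives
$$F(s)+(s-t)^2/2\le f(t)+(s-t+g)^2/2.$$
Choosing $s=j/K$ nearest to $t-g$ yields $\hat f(t)\le f(t)+1/(8K^2)$.

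(ii) Cover $[0,1]$ by $[0,2^{-l}]$ and the intervals $[2^{-j},2^{1-j}]$, $1\le j\le l$. Let $\mu$ have mean at most $\omega_l$. Then $G_\mu\le\omega_l$, and the slope of $G_\mu$ at $t$ is at most $\min(1,\omega_l/t)$. After rescaling any of these intervals to $[0,1]$, the function $G_\mu/\omega_l$ satisfies the hypotheses of (i).

Take
$$K_l=\big\lceil(2\omega_l/\delta_l)^{1/2}\big\rceil=\big\lceil\sqrt2N(2b^4)^{-l/2}\big\rceil.$$
For each choice of one member of $\mathcal F_{K_l}$ per interval, use linear programming to seek a law in $\mathcal P$ whose profile is within $\delta_l/2$ of the rescaled members at the grid points. Keep one such law if it exists.

Profiles are linear between grid points, so the retained laws have the required covering property. Finally, $\sum_{l\le H}(l+1)K_l=O(N+H^2)=O(N)$, because $2b^4>1$. □

### A.3. Proof of Lemma 3

We drop the subscript $l$. Put $\alpha'=y'-r'$ and $\alpha''=y''-r''$. Let $X\sim(y'+r')/2$ and $Y\sim(y''+r'')/2$ be independent. Both signed measures have total mass zero, so the quantity to be bounded is $|D|$, where
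$$D=\iint(x+y-t)^+\,\alpha'(dx)\,\alpha''(dy).$$
Every function of the form $\min(\cdot,s)-\min(\cdot,s')$ has integral at most $2\delta$ in absolute value against either measure.

For any real $a$, the integrand equals
$$\mathbf 1(y>t-a)\big[\min(x,a)-\min(x,t-y)\big]+\mathbf 1(x>a)\big[\min(y,t-a)-\min(y,t-x)\big].$$
Integrate the first term first in $x$, and the second term first in $y$. This gives
$$|D|\le4\delta\big(\mathbb P(Y>t-a)+\mathbb P(X>a)\big).$$

Let $p=\mathbb P(X+Y>t)$, and let $a$ be the smallest support point of $X$ with $\mathbb P(X>a)\le\sqrt p$. Then $\mathbb P(X\ge a)$ is positive and at least $\sqrt p$. Since $p\ge\mathbb P(X\ge a)\,\mathbb P(Y>t-a)$, we get $\mathbb P(Y>t-a)\le\sqrt p$. Hence $|D|\le8\delta\sqrt p$.

Replacing $(x+y-t)^+$ by $(t-x-y)^+$ does not change $D$. Reflection preserves the family $\min(\cdot,s)-\min(\cdot,s')$ up to additive constants. The same argument therefore applies with $p=\mathbb P(X+Y<t)$. It follows that $|D|\le8\delta\sqrt{\tau^0_\mu(t)}$, where $\mu$ is the law of $\min(X+Y,1)$.

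By (3), $d(\mu,r)\le4\delta$. By (6), $\tau_\mu^0\le\tau_r^\lambda+8\beta^2$. Using $2\sqrt p\le\beta+p/\beta$, we conclude that
$$|D|\le4\delta\big(9\beta+\tau_r^\lambda(t)/\beta\big)\le\psi_r(t).\qquad□$$

### A.4. Proof of Lemma 4

*Scales.* For each $S$ with $\chi_S>0$, let $W(S)$ be the least power of two that is at least $\max(1,4w(S))$. Then $W(S)\le1+8w(S)$, so $\sum_S\chi_SW(S)\le8B$. If $\varepsilon<1$, Lemma 1(iii) gives $W(S)\le W_{\max}$. If $\varepsilon=1$, replace each set with $W(S)>1/\eta$ by the empty set, at scale 1. The replaced sets have total $\chi$-weight at most $8\eta B$.

*Trees.* Fix $S$ and its scale $W$. Give each item with $w_i>\omega_H$ the depth $l<H$ for which $\omega_l/2<w_i\le\omega_l$. Merge the other items into groups of weight at most $\omega_H$, with at most one group of weight at most $\omega_H/2$. Give the groups depth $H$.

The sum of $2^{-\text{depth}}$ is at most $2w(S)/W+2^{-H}\le1$. By Kraft's inequality, the items and groups can be placed at leaves of these depths in a full binary tree. Extend unused leaves to depth $H$ and give them empty groups.

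*Laws and labels.* Give a leaf at depth less than $H$ the law $\mu_i$ of its item. Give a group the law whose mass at each nonzero grid point is the sum of its items' masses there. This is a probability law because $\omega_H/h\le1$. Its profile on $[0,1]$ is the sum of the item profiles.

Give each internal node the $\oplus$-sum of its children's laws. A law at depth $l$ has mean at most $\omega_l$, so we can choose a label within $\delta_l$ of it. By (3), the labels at each internal node form a split option.

The root law $y(S)$ satisfies
$$d(y(S),L(S))\le2^H(\omega_H/h)^2+\eta\sqrt{w(S)}\le2\eta W,\tag{9}$$
by Lemma 1(i)–(ii), (3) and (5).

*Constraints.* Define $z_sy_s$ as the $\chi$-weighted sum of the node laws over the trees that use $s$. Define $x_{io}$ as the total $\chi$-weight of the trees that place $i$ at $o$.

Constraints (7a), (7b), (7d) and (7e) follow from the construction. Lemma 3 gives the inequality in (7c) for each tree, and summing preserves it. Constraint (7g) follows from (4) and (9). In (7f), the losses are at most $16\eta B$ from (9), $8\eta B$ from the replaced sets, and $\eta m$ from the choice of $f$. □

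### A.5. Proof of Lemma 5

We drop the subscript $l$. For $s\in[0,1]$, let $X_v\sim(1-s)y_v+sy_v^*$, $Z\sim\nu$ and $U$ be independent. Put
$$R_v=t-U-Z-\sum_{v'\ne v}X_{v'}\le1.$$
The derivative in $s$ of $\mathbb E\min(Z+\sum_vX_v,\,t-U)$ is $\sum_v\mathbb E(G_{y_v^*}-G_{y_v})(R_v)$. Profiles agree on $(-\infty,0]$, so the derivative has absolute value at most
$$80\delta\Big(k\beta+\beta^{-1}\sum_v\mathbb E\,\tau^\lambda_{r_v}(R_v)\Big).\tag{10}$$

Let $M_v$ be a median of $X_v$, and let $\varphi_v(x)=\mathbb P(X_v\le x)\,\mathbb P(X_v>x)$. By (6), $\tau_{r_v}^\lambda\le\tau_{X_v}^{2\lambda}+10\beta^2$. Considering the cases $x>M_v+3\lambda$ and $x<M_v-3\lambda$ separately gives
$$\tau^{2\lambda}_{X_v}(x)\le2\varphi_v(x-3\lambda)+2\varphi_v(x+3\lambda)+\mathbf 1(|x-M_v|\le3\lambda).$$
Since $U$ is uniform, $\mathbb P(|R_v-M_v|\le3\lambda)\le6\lambda/(\eta W)=6\beta^2$.

We claim that, for every real $x$,
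$$\sum_v\mathbb E\,\varphi_v\Big(x-\sum_{v'\ne v}X_{v'}\Big)\le\sqrt k.\tag{11}$$
Represent each $X_v$ by its quantile function at an independent uniform variable $U_v\in[0,1]$. Let $I=\mathbf 1(\sum_vX_v>x)$. Given the variables other than $U_v$, we have $I=\mathbf 1(U_v>p)$ almost surely, where $p$ is the distribution function of $X_v$ at $x-\sum_{v'\ne v}X_{v'}$. The conditional expectation of $I(2U_v-1)$ is therefore $p(1-p)$. Thus the left side of (11) equals $\mathbb E[I\sum_v(2U_v-1)]$. This is at most $\sqrt{k/3}$ by the Cauchy–Schwarz inequality, which proves the claim.

Apply (11) conditionally on $U$ and $Z$. Since $2b^4>1$, we have $\sqrt k\le2^l\beta^2$, and so
$$\sum_v\mathbb E\,\tau^\lambda_{r_v}(R_v)\le16k\beta^2+4\sqrt k\le20\cdot2^l\beta^2.$$
Hence (10) is $O(2^l\delta\beta)=O(\eta W(2b^5)^l)$. Integrating over $s$ finishes the proof. □

### A.6. Proof of Lemma 6

Write $W=W_a$. Let $Y_l$ be the $\oplus$-sum of the laws of the states reached at depth $l$ and of the stop options chosen at smaller depths. Then $Y_0=y_a$ and $Y_{H+1}=Y$. Obtain $Y_l'$ from $Y_l$ by replacing the law of each depth-$l$ state by that of its chosen option.

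Condition on all choices at smaller depths. By (7b) and multilinearity, $\Gamma(Y_l')$ has mean $\Gamma(Y_l)$. By (7b) and (3), changing one choice changes it by at most $2\delta_l$. The Efron–Stein inequality gives
$$\mathbb E|\Gamma(Y_l')-\Gamma(Y_l)|\le2\delta_l2^{l/2}=2\eta W(\sqrt2\,b^4)^l.$$

To pass from $Y_l'$ to $Y_{l+1}$, we replace the law $y_o$ of each chosen split by $y_{a'}\oplus y_{a''}$. By (7b), the children's laws are within $\delta_{l+1}\le\delta_l$ of their labels. Thus both $y_o$ and $y_{a'}\oplus y_{a''}$ are within $5\delta_l$ of the parent's label $r$. By (7c) and Lemma 3, their profiles differ by at most $2\psi_r$. Lemma 5 now gives
$$|\Gamma(Y_{l+1})-\Gamma(Y_l')|=O(\eta W(2b^5)^l).$$

Both bounds sum to $O(\eta W)$ over $l$. Replacing $\Gamma$ by the profile at $t$ costs at most $2\eta W$. □

### A.7. Proof of Lemma 7

Let $\bar y_o$ be the average of $\mu(S)$ over the objects $S$ in pool $o$, and put $p_o=3\Delta/n_o$. At most $Q\le\Delta$ items were set aside, and $n_o-z_o\le\Delta+1$. Constraint (7d) and Lemma 1(ii) therefore give, for an option at depth $l$,
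$$d(\bar y_o,y_o)\le p_o+\mathbf 1(l=H)(2\omega_H/h)^2.$$

Condition on the tree. Let $W$ be its scale, and let $P$ be the sum of $p_o$ over its stop options. The conditional mean of $G_{\mu(\hat S)}(t)$ is the profile of $\bigoplus_o\bar y_o$ at $t$. By (3) and (5), it is within $P+4\eta W$ of $G_Y(t)$.

At depth $l<H$, at most a fraction $p_o$ of the pool is padding, and the other objects are within $\delta_l$ of the label. At depth $H$, any two objects are within $2\omega_H$ of each other. The conditional variance is thus at most
$$\sum_{l<H}2^l(2\delta_l)^2+2P+2^H(2\omega_H)^2=O(\eta^2W^2+P).$$

Finally, $\mathbb EP=\sum_oz_op_o/m\le3Q\Delta/m=O(m^{-1/5})=O(\eta^2)$. Averaging over the tree and applying Lemma 6 proves the claim. □

### A.8. Proof of Theorem 1 and Corollary 1

If $m$ is bounded by a constant, list any assignment. By (2), its error is at most $2m$, so the claims hold for large $C$. We now assume that $m$ is large and use Algorithm 1.

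*Running time.* Consider one attempt. By Hoeffding's inequality, Step 2 fails with probability at most $2Qe^{-2m^{1/3}}$. For the analysis, let all $S_j^\circ$ be empty in that event.

For two distinct trees, dealing without replacement differs from independent drawing by at most $\sum_o1/n_o\le Q/\Delta$ in total variation. So for $j\ne j'$, the pair $(S_j^\circ,S_{j'}^\circ)$ is within $O(m^{-1/2})$ in total variation of two independent ideal bins.

At each grid point $t$, the sum $\sum_jG_{\mu(S_j^\circ)}(t)$ therefore has variance $O(m^{3/2})$. By Lemma 7, (7a) and (7f), its mean is at least $mf(t)-O(\eta B)$. Chebyshev's inequality and a union bound over the $N^4+1$ grid points show that the first test in (8) fails with probability $O(N^8m^{-1/2})=o(1)$.

Since $0\le\Lambda\le1$, the second test is automatic for $\varepsilon=1$. For $\varepsilon<1$, apply Lemma 7 at $c$ and at $c+1/N$. With (7g), this gives
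$$\mathbb E\big(\Lambda(\mu(S_j^\circ))-\varepsilon\big)^+=O(1/N+N\eta+m^{-1/2})=O(1/N).$$
By Markov's inequality, an attempt succeeds with probability at least $1/2$ when $C_1$ is large. The tests can be computed exactly in polynomial time by convolution on the grid.

*Part (i).* Given $\chi$, Lemma 2(i) supplies an $f$ as in Lemma 4. Consider the assignment listed for $f$. By Lemma 1(i),
$$\sum_jd(L(S_j^\circ),\mu(S_j^\circ))\le\eta\sum_j\sqrt{w(S_j^\circ)}\le\eta B.$$
Adding items in Step 5 only increases profiles. Thus (8) gives
$$\sum_jG_{L(S_j)}\ge\sum_S\chi_SG_{L(S)}-O(\eta B)$$
on the grid. Both sums are $m$-Lipschitz, so the inequality extends to $[0,1]$. Now apply (2).

*Part (ii).* Lemma 1(iii) gives $w(\mathcal I)=\sum_S\chi_Sw(S)\le\bar wm$. Every item lies in a feasible set, so every singleton is feasible.

An object at depth $l$ has weight at most $2\omega_l$. Hence $w(S_j^\circ)\le2W_{\max}=O(1)$. Lemma 1(i), (4) and (8) give
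$$\sum_j\big(\mathbb P(L(S_j^\circ)>c+1/N)-\varepsilon\big)^+=O(m/N).\tag{12}$$
Step 5 adds to bin 1 at most $Q$ fractionally assigned items and at most $2\Delta+1$ objects per pool. Each has weight at most 1, so their total weight is $O(m^{4/5})$.

If $\gamma\le1/\log m$, the permitted slack is at least 1 and nothing needs to be split. Otherwise, split bin 1 and every bin that is not $C/(\gamma\log m)$-feasible, using Lemma 1(iv). By (12), this affects $O(\gamma m/C)$ bins other than bin 1, and each becomes $O(1)$ feasible bins. Bin 1 becomes $O(m^{4/5})$ feasible bins. For large $C$ and $m$, the total is at most $\gamma m$.

*Corollary 1.* For each listed assignment, call the oracle with $M=\sum_i\mathbb E\xi_i$ and $F=\sum_jG_{\mu(S_j)}$. By (2) and Lemma 1(i), the answer is within $2\eta B+1$ of its worst-case utility. Choose the largest answer, and take the infimum over $u\in\mathscr U$ in part (i). □

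### A.9. Proof of Theorem 2

Take an instance of Lemma 8 with $m$ triples, so that $q\le m\le d_0q$. We may assume that $q$ is large.

*Codewords.* Let $k=\lceil8\ln q\rceil$. A Hamming ball of radius $k/4$ in $\{0,1\}^k$ contains at most $2^ke^{-k/8}$ words. A greedy search therefore finds, in polynomial time, $q$ words at pairwise distance at least $k/4$. Within each class, give the elements distinct words.

Index $D=6k$ cells by a class, a position and a bit. Let $A_e$ consist of the $k$ cells specified by the class and word of element $e$. For a triple $T$, put $A_T=\bigcup_{e\in T}A_e$. Then $|A_T|=3k$, and
$$|A_e\cap A_T|=k\ \text{ if }e\in T,\qquad|A_e\cap A_T|\le3k/4\ \text{ if }e\notin T.\tag{13}$$

*Distributions.* Number the cells $1,\dots,D$. For a set $A$ of cells, let
$$V_A=1+\frac{4J-2+\zeta}{4D}.$$
Here $J$ is a uniform cell, $\zeta=0$ if $J\in A$, and $\zeta$ is a uniform sign otherwise. Thus $1<V_A<2$ and $\mathbb EV_A=3/2$.

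Take independent $V_A$ and $V_{A'}$. If their cells differ, their order and expected distance do not depend on $A$ or $A'$. If their cells coincide, let $a,a'\in\{0,1\}$ indicate whether that cell lies in $A$ and in $A'$. Then
$$\mathbb E|\zeta-\zeta'|=1-aa',\qquad \mathbb P(\zeta>\zeta')=(1+a+a'-3aa')/4.$$
Consequently, for a number $K_D$ depending only on $D$,
$$\mathbb E|V_A-V_{A'}|=K_D-\frac{|A\cap A'|}{4D^3},\tag{14}$$
$$\mathbb P(V_A>V_{A'})=\frac{D-1}{2D}+\frac{D+|A|+|A'|-3|A\cap A'|}{4D^2}.\tag{15}$$
At any threshold, only one cell can contribute to the difference between the profiles, so
$$\sup_t|G_{V_A}(t)-G_{V_{A'}}(t)|\le1/(8D^2).\tag{16}$$

*The instance.* Measure sizes in units of $c/(8M)$, where the constant integer $M\ge100$ is chosen below. There are $m$ bins of capacity $8M$. All random variables in the following table are independent.

| Item | Number | Size | Nominal size |
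|---|---|---|---|
| Triple $T$ | $m$ | $5M-V_{A_T}$ | 5 |
| Element $e$ | $3q$ | $M+I_eV_{A_e}$, with $I_e\sim\text{Bernoulli}(\rho)$ | 1 |
| Filler | $m-q$ | $3M$ | 3 |

A bin is of *type 1* if it consists of a triple and a filler, and of *type 2* if it consists of a triple and three elements. All other bins are *irregular*. A type 2 bin is *matched* if its elements are those of its triple. The matched bins of any packing give disjoint triples.

A type 1 bin never overflows. A type 2 bin stays below capacity if all its $I_e$ are zero, and it overflows if at least two of them equal one. If exactly one equals one, its load minus the capacity is $V_{A_e}-V_{A_T}$. A matched bin therefore overflows with probability
$$\Phi(\rho)=3\rho(1-\rho)^2p^*+3\rho^2(1-\rho)+\rho^3,$$
where $p^*$ is (15) evaluated at $|A|=|A\cap A'|=k$ and $|A'|=3k$.

Put $\varepsilon'=\varepsilon$ if $\varepsilon<1$, and $\varepsilon'=1/2$ otherwise. Choose $\rho$ as the largest multiple of $D^{-2}$ in $[0,1]$ with $\Phi(\rho)\le\varepsilon'$. The function $\Phi$ is 3-Lipschitz and satisfies $\rho^3\le\Phi(\rho)\le3\rho$. Hence
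$$\Phi(\rho)\ge\varepsilon'-3/D^2,\qquad\rho(1-\rho)^2\ge\rho_0\tag{17}$$
for a constant $\rho_0=\rho_0(\varepsilon)>0$. A perfect matching gives a feasible assignment with $q$ matched bins and $m-q$ bins of type 1.

For tasks (i) and (ii), we show that if a perfect matching exists, every valid output has more than $(1-\gamma_0)q$ matched bins. Counting matched bins then decides the problem of Lemma 8, for deterministic and randomized algorithms alike.

*Part (i).* Since $u$ has a kink at the capacity, in our units it equals an affine function minus a positive constant times
$$|a-8M|+v(a).$$
Here $v\ge0$ is convex and $v(8M)=v'(8M)=0$. Define the *cost* of a bin as the expectation of this expression at its load. The affine part has the same total in every assignment.

Let $\theta$ be the increase in the slope of $v$ over $[8M-6,8M+6]$. In the original units, this interval shrinks to $c$ as $M$ grows, so $\theta\to0$. Fix $M$ such that $\theta\le\rho_0\gamma_0/(192d_0)$, and put $g=\rho_0/(96D^2)$.

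Bins of types 1 and 2 have loads in this interval and cost at most 12. On the interval, $v$ is an affine function plus a mixture of the functions $(a-t)^+$ with total mass at most $\theta$. By (16), the expectations of $v$ for two bins of the same type differ by at most $\theta/D^2$.

The expectation of $|a-8M|$ is the same for all type 1 bins, and it is the same for all matched bins. By (13), (14) and (17), an unmatched type 2 bin exceeds the matched value by at least $g$.

Let $K_1$ be the largest cost of a type 1 bin and $K_2$ the largest cost of a matched bin. Put $K^*=(m-q)K_1+qK_2$. The assignment given by a perfect matching costs at most $K^*$.

Now consider any assignment. Let it have $n_0$ irregular bins, and $n_1$ and $n_2$ bins of types 1 and 2. A bin of total nominal size $a$ has load within $2a$ of $Ma$. This has two consequences.

- An irregular bin with exactly one triple has $a\ne8$, so it costs at least $M-18\ge82$.
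- A bin with $j\ge2$ triples costs at least $5j(M-2)-8M\ge82j$.

There are $m$ triples and $m$ bins, so the number of bins without a triple is the sum of $j-1$ over the bins with $j\ge2$ triples. The irregular bins therefore cost at least $82n_0$ in total.

Suppose that at most $(1-\gamma_0)q$ bins are matched. Since $n_1\le m-q$, we have $n_2\ge q-n_0$. Thus at least $\gamma_0q-n_0$ type 2 bins are unmatched. Using also $n_2\le q$, the total cost is at least
$$K^*-12n_0+82n_0+g(\gamma_0q-n_0)-\frac{m\theta}{D^2}\ \ge\ K^*+\frac{g\gamma_0q}{2}.\tag{18}$$
The excess is $\Omega(m/\log^2m)$. This proves (i) for small $c_0$.

*Part (ii).* By (13), (15) and (17), an unmatched type 2 bin overflows with probability at least
$$\varepsilon-\frac3{D^2}+\frac{\rho_0}{32D}\ge\varepsilon+\frac{\rho_0}{64D}.$$
Every overflow is by at least $1/(4D)$ units. For small $c_0$, such a bin is not $c_0/\log m$-feasible. Neither is a bin of nominal size at least 9, which always overflows by at least 82 units.

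In a valid packing, the $m$ triples therefore lie in distinct bins. The other bins, at most $c_0m$ in number, hold nominal size at most $8c_0m$. The total nominal size is $8m$, so all but $8c_0m$ of the bins containing a triple have nominal size exactly 8. At most $m-q$ of these are of type 1. Hence at least $q-8c_0m$ are of type 2, and all of them are matched. This number exceeds $(1-\gamma_0)q$ if $c_0<\gamma_0/(8d_0)$.

*Part (iii).* Choose an integer $K\ge C/c_0$. Add $m^K-m$ bins and equally many deterministic items that each fill a bin exactly. The permitted slack is $C/\log m^K\le c_0/\log m$. Every item has size at least $c/8$ in the original units, so each new item must be alone in its bin. The remaining $m$ bins solve task (ii). □

### A.10. Proof of Theorem 3 and Corollary 2

For $\varepsilon=1$, every assignment is feasible. The upper bound in Theorem 3 is then Theorem 1(i).

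For the lower bound, take two elements in each class and the four triples $000,011,101,110$. Any two of these triples intersect, and each element lies in two of them. The disjoint union of $q/2$ copies has $m=2q$ triples and no matching larger than $q/2$.

Apply the construction of Section A.9 with $d_0=2$ and $\gamma_0=1/2$. By (18), every assignment costs at least $K^*+\Omega(m/\log^2m)$. Now give weight $1/2$ to each matched bin and weight $1/(2q)$ to each triple–filler pair. This is a fractional packing of cost at most $K^*$. The total mean size is $8Mm-\frac32m+\frac92\rho q$ units. Here $\Phi(2/3)>1/2$ and $\Phi$ is nondecreasing, so $\rho<2/3$ and the total is at most $8Mm$ units. Hence $B\le2m$.

For Corollary 2, apply Corollary 1 to $u(a)=\min(a,c)$, whose oracle returns $F(c)$. The optimal cost of (SEBP) is at least $\max(cm,w(\mathcal I))\ge cB/2$. The additive error therefore gives ratio $1+O(1/\log^2m)$.

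On the instances of Theorem 2(i), the optimal cost is $O(m)$, which gives the hardness of ratio $1+c_1/\log^2m$. Finally, running the proposed scheme with $\alpha$ equal to a sufficiently small negative power of $m$ would give additive error $m^{1-\Omega(1)}$ on these instances in polynomial time. By Theorem 2(i), this implies $\mathrm P=\mathrm{NP}$. □
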